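# Weighted sum-rate maximization for cognitive multiple access channels at rates that do not depend on the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhao and Lu proved that their iterative water-filling algorithm AWCR converges to the maximum weighted sum-rate of a cognitive multiple access channel with $K$ single-antenna users and $m$ receive antennas. This article gives iteration bounds for this problem that hold for all weights, channels and peak powers. Inner problems are assumed to be solved exactly, and the accuracy $\epsilon$ is measured per receive antenna, relative to the largest weight. (i) For single-antenna users, changing the gains and the scale factor of AWCR gives $\tilde O(m^2/\epsilon)$ iterations, with no dependence on $K$. (ii) For users with any number of antennas, an accelerated algorithm with an exponential filling rule needs $\tilde O(m\sqrt{\log(2K)/\epsilon})$ fillings. The hidden factors are polylogarithmic in the displayed quantities and in the permitted interference-to-noise ratio. (iii) AWCR with its exact scale factor satisfies neither bound. With five receive antennas, two distinct weights and an interference-to-noise ratio polynomial in $K$, it can stay $1/3$ nat below the optimum for $\Omega(\sqrt K)$ iterations.

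**Keywords:** Cognitive radio (CR), Multiple access channel (MAC), MIMO, Weighted sum-rate, Water-filling, Iteration complexity

## 1 Introduction

In a cognitive radio (CR) network with concurrent access, secondary users may transmit as long as their total interference to the primary users stays below a threshold. Each secondary user also has its own power limit. The boundary of the capacity region of the resulting multiple access channel (MAC) is computed by maximizing weighted sums of rates. Since the weights are set by a scheduler and the users may be numerous, the speed of an algorithm should depend on neither.

Iterative water-filling was developed for the sum-rate in [2,3] and for weighted sum-rates in [4]. The weighted CR problem was treated by dual decomposition in [5]. For single-antenna users, He, Zhao and Lu [1] introduced a generalized weighted water-filling algorithm (GWWFA) and combined it with an optimized scale factor in Algorithm AWCR. Their Theorem 4.1 states that the objective values of AWCR increase to the optimum. It gives no rate, although their simulations suggest an iteration count insensitive to the number $K$ of users. They left open whether a fast water-filling solution exists for weighted multi-antenna users.

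Related multi-antenna algorithms appear in [6-8], and an $O(1/n)$ rate with instance-dependent constants is known for sequential sum-rate water-filling [9]. General optimization methods give further bounds. The Frank-Wolfe analysis of [10] has leading term $mw_1/(\eta_{\min}\epsilon)$ here, where $w_1$ is the largest weight and $\eta_{\min}$ the smallest positive weight gap. For distinct positive weights, $w_1/\eta_{\min}\ge K$. Multiplicative gradient methods [11,12] have $O(1/n)$ rates with logarithmic dependence on the dimension, on a simplex or its matrix analogue. Standard acceleration [13] needs $O(\epsilon^{-1/2})$ steps, with a factor polynomial in the interference-to-noise ratio. Standard interior-point bounds [14] are logarithmic in $1/\epsilon$ but polynomial in $K$.

In this article, we obtain bounds that do not involve the weights and are polylogarithmic in the interference-to-noise ratio. Compared with [1]:

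(i) a modification of AWCR that calls the same GWWFA has an explicit rate independent of $K$ (Theorem 4.1);

(ii) an accelerated algorithm has complexity of order $\epsilon^{-1/2}$, up to logarithms, and covers multi-antenna users (Theorem 4.2). This answers the question of [1] if an exponential filling rule is admitted in place of the classical one;

(iii) AWCR itself can need $\Omega(\sqrt K)$ iterations at fixed accuracy, on instances where the modification needs $O(\log^3K)$ (Theorem 5.1).

Several ingredients are borrowed. Averaging with factor $1/n$ is Wynn's rule for optimal designs [15], and increasing iterates organized in phases are familiar from packing and covering algorithms [16]. We also use accelerated dual averaging [13], matrix exponential updates as in [17], an implicit step search in the spirit of [18], and the telescoping log-determinant bound of [19]. The new point is that successive decoding makes the received covariances a chain. As a result, one potential of logarithmic total weight pays for the curvature of all $K$ terms of the objective.

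Section 2 describes the model and Section 3 the algorithms. Section 4 proves their rates. Section 5 gives the slow example for AWCR and the cost of an iteration.

We write $|A|$, $\operatorname{Tr}A$, $A^\dagger$ and $\|A\|_F$ for the determinant, trace, conjugate transpose and Frobenius norm, and $\preceq$ for the semidefinite order. For tuples of Hermitian matrices, $\langle X,Y\rangle=\sum_j\operatorname{Tr}(X_jY_j)$. Logarithms are natural, and implied constants are absolute.

## 2 MIMO-MAC in a CR network and its weighted sum-rate

The base station has $m$ antennas. User $j$ has channel $H_j\in\mathbb C^{n_j\times m}$, $H_j\neq0$, and transmit covariance $S_j$. Noise and primary signals together have covariance $C_0\succeq\sigma^2I$, where $\sigma>0$. Let $w_1\ge\dots\ge w_K\ge w_{K+1}=0$ with $w_1>0$, and put $\eta_i=w_i-w_{i+1}$. The problem is to maximize

$$f(S)=\sum_{i=1}^K\eta_i\log\Big|C_0+\sum_{j\le i}H_j^\dagger S_jH_j\Big| \tag{1}$$

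over the set $V$ defined, for positive $P_j$ and $P_t$, by

$$S_j\succeq0,\qquad \operatorname{Tr}S_j\le P_j,\qquad \sum_j\operatorname{Tr}(H_j^\dagger S_jH_j)\le P_t. \tag{2}$$

When every $H_j$ is a row $h_j$, this is problem (3) of [1]. Compressing $S_j$ to the range of $H_j$ preserves $H_j^\dagger S_jH_j$ and does not increase the trace. We may therefore assume that $H_j$ has full row rank.

Let $f^*$ be the maximum. For $0<\epsilon\le1$, a feasible $S$ is *$\epsilon$-optimal* if $f^*-f(S)\le\epsilon mw_1$. Put

$$R=1+P_t/\sigma^2,\qquad \ell=\log(1+R),\qquad D=1+\log\big((K+1)m\big).$$

Except in Section 5, the weights are scaled so that $w_1=\sum_i\eta_i=1$.

It is convenient to treat the noise as user $0$. Let $Z(S)$ be the tuple with $Z_0=I$ and $Z_j=C_0^{-1/2}H_j^\dagger S_jH_jC_0^{-1/2}$. The set $\mathcal Z=Z(V)$ is compact and convex. For a tuple $X$, write

$$A_i(X)=\sum_{j=0}^iX_j,\qquad f(X)=\sum_{i=1}^K\eta_i\log|A_i(X)|.$$

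On $\mathcal Z$ this differs from (1) by a constant, and we shift $f^*$ accordingly. Let $Z^*$ be a maximizer. We say that $X$ has *mass* $t>0$ if $X/t\in\mathcal Z$. Masses add, and a tuple of mass $t$ satisfies

$$tI\preceq A_1(X)\preceq\dots\preceq A_K(X)\preceq tRI. \tag{3}$$

The function $\phi(X)=\exp((f(X)-f^*)/m)$ is a multiple of a weighted geometric mean of the concave functions $|A_i(X)|^{1/m}$. It is thus concave, nondecreasing and homogeneous of degree one, with $\phi(Z^*)=1$. Consequently, for $X$ of mass $t$,

$$t/R\le\phi(X)\le t,\qquad \phi(X+Z^*)\ge\phi(X)+1,\qquad \langle\nabla\phi(X),Z^*\rangle\ge1. \tag{4}$$

Since $f^*-f(X/t)=-m\log(\phi(X)/t)$,

$$\phi(X)\ge(1-\epsilon/2)\,t\quad\Longrightarrow\quad X/t\text{ is $\epsilon$-optimal}. \tag{5}$$

The gradient of $f$ has components $\Pi_j(X)=\sum_{i\ge\max(j,1)}\eta_iA_i(X)^{-1}$. By (3) and $\langle\Pi(X),X\rangle=m$,

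$$F(X):=\max_{Y\in\mathcal Z}\langle\Pi(X),Y\rangle\in[m/t,\;mR/t]. \tag{6}$$

## 3 Algorithms CWF and ACF

### 3.1 Cumulative water-filling (CWF)

For single-antenna users and given gains $a_{ij}\ge0$, the GWWFA solves

$$\max_{y\in V}\ \sum_{i=1}^K\eta_i\sum_{j\le i}\log(1+a_{ij}y_j) \tag{7}$$

([1], Proposition 3.1). At a power vector $x$, AWCR maximizes $\sum_jf(x_1,\dots,y_j,\dots,x_K)$ over $y\in V$, which is a problem of the form (7). It then moves to $x+\beta(y-x)$, where $\beta\in[1/K,1]$ maximizes $f$. The following algorithm changes the gains and the scale factor.

**Algorithm CWF.** Start with $x^{(1)}=p^{(1)}=0$. For $n=1,2,\dots$:

1. For $j\le i$, set $a_{ij}=\frac1n\,h_j\big(C_0+\sum_{l\le i}x_l^{(n)}h_l^\dagger h_l\big)^{-1}h_j^\dagger$.
2. Let $y^{(n)}$ be any solution of (7).
3. Set $x^{(n+1)}=(nx^{(n)}+y^{(n)})/(n+1)$.
4. Let the output $p^{(n+1)}$ be the better of $p^{(n)}$ and $x^{(n+1)}$.

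### 3.2 Exponential filling

The users may now have several antennas. Fix $X^0$ of mass $t$, put $F=F(X^0)$, and define for $0\le j\le K$

$$\Lambda_j=\Pi_j(X^0)+\frac{I}{tR},\qquad U_j(Y)=\frac{\Lambda_j^{1/2}Y_j\Lambda_j^{1/2}}{2F}.$$

By (3) and (6), $\sum_j\operatorname{Tr}U_j(Y)\le1$ on $\mathcal Z$. Hence the function $\mathcal E(Y)=\sum_j\operatorname{Tr}(U_j\log U_j)$ takes values in $[-D,0]$ there. Put

$$d(Y,Y')^2=\sum_j\|U_j(Y)^{1/2}-U_j(Y')^{1/2}\|_F^2.$$

For $\gamma>0$ and a Hermitian tuple $\Theta$, let $\operatorname{Fill}(\Theta)$ maximize $\langle\Theta,Y\rangle-\gamma\mathcal E(Y)$ over $\mathcal Z$. For any tuple $\Theta$, write $\hat\Theta_j=H_jC_0^{-1/2}\Theta_jC_0^{-1/2}H_j^\dagger$, and let $N_j=(\hat\Lambda_j/(2F))^{-1/2}$.

**Proposition 3.1.** *The tuple $Y=\operatorname{Fill}(\Theta)$ equals $Z(S)$, where*

$$S_j=N_j\exp\!\Big(\gamma^{-1}N_j\big(\hat\Theta_j-\lambda H_jH_j^\dagger-\mu_jI\big)N_j-I\Big)N_j \tag{8}$$

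*and $\lambda,\mu_j\ge0$ are multipliers of the constraints (2). Moreover, for every $Y'\in\mathcal Z$,*

$$\langle\Theta,Y\rangle-\gamma\mathcal E(Y)\ \ge\ \langle\Theta,Y'\rangle-\gamma\mathcal E(Y')+\gamma\,d(Y,Y')^2. \tag{9}$$

*Proof.* The matrix $N_j^{-1}S_jN_j^{-1}$ has the same nonzero eigenvalues as $U_j$. The maximizer of $\operatorname{Tr}(BU)-\gamma\operatorname{Tr}(U\log U)$ over $U\succeq0$ is $\exp(B/\gamma-I)$. Slater's condition holds, so maximizing the Lagrangian gives (8).

For positive scalars, $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Expanding in the two eigenbases, as in Klein's inequality, gives for positive definite $U,W$

$$\operatorname{Tr}(U\log U-U\log W-U+W)\ge\|U^{1/2}-W^{1/2}\|_F^2.$$

Let $Y_s=(1-s)Y+sY'$. Apply this inequality to $U_j(Y)$ and to $U_j(Y')$, with $W=U_j(Y_s)$, and average. The result is

$$(1-s)\mathcal E(Y)+s\mathcal E(Y')-\mathcal E(Y_s)\ge s\,d(Y',Y_s)^2,$$

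which extends to singular matrices by continuity. Compare the maximizer $Y$ with $Y_s$, divide by $s$, and let $s\to0$ to obtain (9). ∎

**Remark 3.1.** As in the GWWFA, the multipliers are found by monotone scalar searches. For given $\lambda$, each user finds in parallel the least $\mu_j\ge0$ that meets its peak constraint. An outer search finds the least $\lambda\ge0$ that meets the interference constraint. By duality, $F$ also needs only a scalar search:

$$F=\operatorname{Tr}\Pi_0+\min_{\lambda\ge0}\Big\{\lambda P_t+\sum_{j\ge1}P_j\max\big(0,\lambda_{\max}(\hat\Pi_j-\lambda H_jH_j^\dagger)\big)\Big\}.$$

### 3.3 Accelerated cumulative filling (ACF)

Given $\epsilon$, set

$$J=\Big\lceil17\log\frac{4R}\epsilon\Big\rceil,\quad M=\Big\lceil10\,m\ell\sqrt{DJ/\epsilon}\Big\rceil,\quad \vartheta=\frac{(m\ell)^2}M,\quad \gamma=\frac{24m\vartheta}M.$$

**Algorithm ACF.** Start from $Z(0)$, which has mass one, and run $J$ stages. A stage with input $X^0$ of mass $t$ proceeds as follows.

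1. Form $F$, $\Lambda_j$ and $\operatorname{Fill}$ as in Section 3.2. Put $b=m/F$ and
$$\varphi(X)=m\,e^{(f(X)-f(X^0))/m},\qquad \Psi(X)=\sum_{i=1}^K\omega_i\log|A_i(X)|,$$
where $\omega_i=\eta_i\operatorname{Tr}\big(\Lambda_i^{-1}A_i(X^0)^{-1}\big)$. Set $\Theta^0=0$, $Y^0=\operatorname{Fill}(0)$, $\beta_0=t/(4MR)$ and $k=1$.

2. Let $\bar\beta=\min\{2\beta_{k-1},\ b/M,\ b-\sum_{1\le l<k}\beta_l\}$. For $0\le\beta\le\bar\beta$ define
$$G(\beta)=\nabla\varphi(X^{k-1}+\beta Y^{k-1}),\qquad Y(\beta)=\operatorname{Fill}\big(\Theta^{k-1}+\beta G(\beta)\big),$$
$$\psi(\beta)=\Psi\big(X^{k-1}+\beta Y(\beta)\big)-\Psi(X^{k-1}).$$
If $\psi(\bar\beta)\le\vartheta$, take $\beta_k=\bar\beta$. Otherwise find by bisection a $\beta_k$ with $\vartheta/2\le\psi(\beta_k)\le\vartheta$.

3. Set $G^k=G(\beta_k)$, $Y^k=Y(\beta_k)$, $\Theta^k=\Theta^{k-1}+\beta_kG^k$ and $X^k=X^{k-1}+\beta_kY^k$.

4. If $\sum_{1\le l\le k}\beta_l=b$, pass $X^+=X^k$ to the next stage. Otherwise increase $k$ and return to step 2.

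Each $X^k$ divided by its mass is feasible. Its transmit covariances are the corresponding average of $0$ and the matrices (8). The output is the best such point found so far.

## 4 Convergence of Algorithms CWF and ACF

In both algorithms the outputs are feasible and their objective values are nondecreasing, because the best point is retained. The internal averages need not be monotone.

### 4.1 Convergence rate of Algorithm CWF

Put $X^{(n)}=nZ(x^{(n)})$ and $Y^{(n)}=Z(y^{(n)})$, so that $X^{(n+1)}=X^{(n)}+Y^{(n)}$. Define $\phi_n=\phi(X^{(n)})$ and

$$\kappa_i^{(n)}(Y)=\sum_{j=0}^i\log\big|I+A_i(X^{(n)})^{-1}Y_j\big|,\qquad u_n=\max_{Y\in\mathcal Z}\sum_i\eta_i\kappa_i^{(n)}(Y).$$

The terms with $j=0$ do not depend on $Y$, and the others form the objective of (7). The maximum is therefore attained at $Y^{(n)}$. The first lemma says that, on average, almost all of the predicted gain $u_n$ is realized.

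**Lemma 1.** *We have $u_n\ge m\log(1+1/\phi_n)$ and $f(X^{(n+1)})-f(X^{(n)})=(1-e_n)u_n$, where $0\le e_n\le1$ and, for every $T$,*

$$\sum_{n<T}e_n\le18\,m^2\ell\log^2(4TR).$$

*Proof.* See Appendix 1. ∎

**Theorem 4.1.** *Let the users have one antenna each, with arbitrary weights, channels and peak powers. The points $x^{(T)}$ and $p^{(T)}$ of Algorithm CWF are $\epsilon$-optimal whenever*

$$T\ge\frac{40\,m^2\ell\log^2(4TR)}{\epsilon}.$$

*In particular, $O\big(m^2\epsilon^{-1}\log^3(4mR/\epsilon)\big)$ calls of the GWWFA suffice, for every $K$.*

*Proof.* By Lemma 1, $\log(\phi_{n+1}/\phi_n)\ge(1-e_n)\log(1+1/\phi_n)$. Also $\phi_{n+1}-\phi_n\ge\phi_n\log(\phi_{n+1}/\phi_n)$. Hence

$$(\phi_{n+1}+\log\phi_{n+1})-(\phi_n+\log\phi_n)\ge(1-e_n)(1+\phi_n)\log(1+1/\phi_n)\ge1-e_n.$$

Sum over $n<T$, and use $\phi_1\ge1/R$ and $\phi_T\le T$. This gives

$$T-\phi_T\le1+\log(TR)+\sum_{n<T}e_n\le20\,m^2\ell\log^2(4TR)\le\epsilon T/2.$$

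The claim follows from (5). ∎

### 4.2 Convergence rate of Algorithm ACF

Let $\delta=\gamma D/m=24D(m\ell/M)^2$. The choice of $M$ gives $\delta\le\epsilon/(4J)\le1/24$.

**Lemma 2.** *Every stage ends after $O(M\ell)$ steps. Each step evaluates $G$ and $\operatorname{Fill}$ at $O(\log(2MmR))$ values of $\beta$.*

*Proof.* See Appendix 2. ∎

**Lemma 3.** *Every stage satisfies*

$$\phi(X^+)\ge(1-\delta)\phi(X^0)+b,\qquad \frac{\phi(X^+)}{F(X^+)}\ge\frac98\cdot\frac{\phi(X^0)}{F(X^0)}.$$

*Proof.* See Appendix 3. ∎

**Theorem 4.2.** *For arbitrary numbers of transmit antennas, weights, channels and peak powers, Algorithm ACF returns an $\epsilon$-optimal point of (1)-(2). It computes $F$ at $J$ points, and the number of gradient evaluations and fillings (8), including those in the bisections, is*

$$O\Big(m\sqrt{D/\epsilon}\;\log^{9/2}\frac{4mRD}{\epsilon}\Big),\qquad D=1+\log((K+1)m).$$

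*Proof.* Let $X$ be the final tuple and $t$ its mass. By (4) and (6), the ratio $\phi/F$ is at least $1/(mR^2)$ at the start and at most $t^2/m$ at the end. The second inequality of Lemma 3 gives $t^2R^2\ge(9/8)^J$. Since $17\log(9/8)>2$, we obtain $t\ge4/\epsilon$.

The mass minus $\phi$ is initially at most one. A stage adds $b$ to the mass, so by the first inequality of Lemma 3 it raises this difference by at most $\delta t$. Therefore $t-\phi(X)\le1+J\delta t\le\epsilon t/2$, and (5) applies.

By Lemma 2, the number of evaluations is $O(JM\ell\log(2MmR))$, which is within the stated bound. ∎

## 5 A slow example for AWCR and complexity analysis

**Theorem 5.1.** *There is $c_0>0$ such that, for every sufficiently large even $k$, some instance of (1)-(2) has the following properties. It has $K=3k+4$ single-antenna users, $m=5$, weights in $\{1,1+100/k\}$ and $R=O(K^5)$. On it, the iterates of AWCR, started at zero with the exact scale factor, are more than $1/3$ below $f^*$ for all $n\le c_0\sqrt K$.*

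On the same instances, CWF is within $1/3$ of $f^*$ after $O(\log^3K)$ iterations by Theorem 4.1. In the example, AWCR passes the power around three groups of nearly useless users. Each long step starves one group so severely that it wins the next water-filling.

*Proof.* **The instance.** Let $\alpha=10/\sqrt k$ and $\xi=\alpha^4$, and let $\mathbf e_0,\dots,\mathbf e_4$ be the coordinate rows. The users are as follows.

- For $l=1,2,3$, group $l$ has $k$ users of weight $1+\alpha^2$ and peak power $2$. Their channels are $\sqrt{1-\xi^2}\,\mathbf e_0\pm\xi\mathbf e_l$, half with each sign.
- For $l=1,2,3$, one *masking* user has weight $1$, channel $\mathbf e_l$ and peak power $\xi$.
- One *useful* user has weight $1$, channel $\mathbf e_4$ and peak power $2$.

All channels have unit norm. Let $P_t=1+3\xi$. For a parameter $\tau\in[1/2,2]$, put $(\bar x_1,\bar x_2,\bar x_3)=(1-\alpha-\tau\alpha^2,\ \alpha,\ \tau\alpha^2)$, and define $\nu_l$ and $C_0$ by

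$$\frac1{\nu_l}+\xi(1-\xi^2)=\frac k{2-\bar x_l},\qquad C_0=\operatorname{diag}(\xi^{-1},\xi^2\nu_1,\xi^2\nu_2,\xi^2\nu_3,1).$$

Then $\nu_l/\alpha^2\in[0.009,0.021]$. This $C_0$ is produced by noise of variance $\sigma^2=\xi^2\min_l\nu_l$ and primary users along the axes. Thus $R=O(\alpha^{-10})=O(K^5)$.

The water-filling objective of AWCR is separable and strictly concave. The marginal value of user $j$ at power increment $\Delta$ is $\sum_{i\ge j}\eta_i/(q_{ij}^{-1}+\Delta)$, where $q_{ij}=h_j\Sigma_i^{-1}h_j^\dagger$ and $\Sigma_i$ is the $i$th matrix in (1) at the current point. When powers are equal within each group, the two matrices with $\eta_i>0$ are diagonal. The powers then remain equal within each group. Write $x_l$ for the total power of group $l$, and $B-1$ for the power of the useful user.

**The first iteration.** At zero, consider giving $\bar x_l$ to group $l$, $\xi$ to each masking user, and nothing to the useful user. The marginal values are, respectively, $(1+\alpha^2)k/2$, at least $1/(2\xi)$, and $1$. This allocation thus satisfies the optimality conditions of the water-filling. Since $f$ is increasing, $\beta=1$.

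**A later iteration.** Label the groups $(a,b,c)=(1,2,3)$ at the first iterate, and replace $(a,b,c)$ by $(c,a,b)$ after each iteration. Put

$$\chi_l(B)=B-\frac{\nu_l}{\alpha^2}-\frac{2-B}{100},\qquad v=\frac{x_b}\alpha,\qquad z=\frac{x_c}{\alpha^2}-\chi_c(B).$$

Call an iterate *trapped* if the masking users are at their peaks, $x_1+x_2+x_3=2-B$, and

$$1\le B\le1.01,\qquad 0.8\le v\le1.2,\qquad \alpha/4\le z\le8\alpha.$$

At a trapped iterate, $\chi_l(B)\in[0.969,0.992]$, $x_c=O(\alpha^2)$ and $x_a=2-B+O(\alpha)$. The marginal value is $\alpha^2/(\nu_l+x_l+\Delta)+O(\xi)$ in group $l$, at least $1/(2\xi)$ for a masking user, and $1/(B+\Delta)$ for the useful user.

Give the increment $s$ to the useful user and the total $2-B-s$ to group $c$. Their marginal values agree for some

$$s=z/1.01+O(\alpha^2).$$

The marginal values of groups $a$ and $b$ at zero power are $O(\alpha)$. This allocation, with the masking users at their peaks, is therefore the water-filling output.

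Along the search segment, $f$ equals $\log B+\alpha^2\sum_l\log(\nu_l+x_l)$ plus a function with derivative $O(\xi)$. Write $\pi=1-\beta$. For $\pi\in[\alpha/10,10\alpha]$,

$$\frac{df}{d\beta}=\frac sB-\frac{\alpha^2}{\pi}\Big(1+\frac{\pi x_b}{\nu_b+\pi x_b}\Big)+O(\alpha^2).$$

The bracket lies in $[1,2]$. The derivative is thus negative at $\pi=\alpha/10$ and positive at $\pi=10\alpha$, so the unique optimal $\pi$ lies between them. The same formula shows that $\pi\ge3\alpha$ if $z=\alpha/4$, and that $\pi\le\alpha/3$ if $z=8\alpha$. The next iterate satisfies

$$0\le B^+-B\le8\alpha,\qquad v^+=\frac{\pi x_a}\alpha,\qquad z^+=\frac{v\pi}\alpha-\chi_b(B)+O(\alpha). \tag{10}$$

In particular, $z^+>1$ when $z=\alpha/4$, and $z^+<0$ when $z=8\alpha$.

**The choice of $\tau$.** We construct nested closed intervals $I_1\supseteq I_2\supseteq\cdots$ such that the $n$th iterate is trapped for $\tau\in I_n$ and $z_n(I_n)=[\alpha/4,8\alpha]$. The interval $I_1$ exists because $B_1=v_1=1$ and $z_1=\tau-\chi_3(1)$.

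Suppose that $I_n$ is given. On it all the maximizers used so far are unique, so $z_{n+1}$ is continuous in $\tau$. It takes a negative value and a value above one. Hence it maps some closed subinterval $I_{n+1}$ onto $[\alpha/4,8\alpha]$.

It remains to check the bounds on $B$ and $v$. By (10), $1\le B_{n+1}\le1+8n\alpha$, and on $I_{n+1}$

$$r_n:=v_nv_{n+1}=(2-B_n)\chi_b(B_n)+O(\alpha)\in[0.95,1].$$

Since $v_1=1$, the first six values of $v$ lie in $[0.85,1.11]$. The label $b$ has period three, so $r_{i+3}/r_i=1+O(\alpha)$ whenever $i+3\le n$. For $i+5\le n$ it follows that

$$\frac{v_{i+6}}{v_i}=\frac{r_{i+5}}{r_{i+2}}\cdot\frac{r_{i+3}}{r_i}\cdot\frac{r_{i+1}}{r_{i+4}}=1+O(\alpha).$$

Both bounds therefore persist for $n\le c_1/\alpha$, where $c_1>0$ is an absolute constant. Choose $\tau$ in the last interval.

At a trapped iterate, halve the powers of all three groups and give the saving to the useful user. This raises $f$ by at least $\log(1+0.495/1.01)-O(\alpha^2)>1/3$. Since $1/\alpha=\sqrt k/10$, the theorem follows. ∎

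The example is finely tuned and does not conflict with the simulations on random channels in [1]. It concerns the exact scale factor, and we make no claim about the four-point approximation in Remark 3.3 of [1].

As for the cost of an iteration, CWF forms $O(K^2)$ gains and calls the GWWFA once, as AWCR does, and it needs no line search. In ACF, the matrices $A_i$ are prefix sums and the $\Pi_j$ are suffix sums. A gradient therefore costs $O(K)$ operations on matrices of order at most $m$. The same holds for evaluating (8) at one trial choice of the multipliers.

## 6 Conclusion

With unequal weights, the exact scale factor of AWCR does not make the iteration count insensitive to the number of users. For single-antenna users, cumulative water-filling removes this dependence with the same inner algorithm. With exponential filling and acceleration, the count is of order $m\epsilon^{-1/2}$, up to logarithms, for any weights and any number of transmit antennas. These bounds assume exact inner solutions. We do not claim that their dependence on $m$ or their logarithmic factors are optimal.

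## Appendix 1

### Proof of Lemma 1

For $W\succeq0$, let $L(W)=\log|I+W|$. This function is nondecreasing, concave and subadditive, and $\log(1+\operatorname{Tr}W)\le L(W)\le\operatorname{Tr}W$.

Subadditivity gives $u_n\ge f(X^{(n)}+Z^*)-f(X^{(n)})$. With (3) and (4), we obtain

$$u_n\ge m\log(1+1/\phi_n)\ge\frac m{2n},\qquad \kappa_i^{(n)}(Y)\le\frac{mR}n\le2Ru_n. \tag{11}$$

Let $r_{i,n}=\log|A_i(X^{(n+1)})|-\log|A_i(X^{(n)})|$ and $\kappa=\kappa_i^{(n)}(Y^{(n)})$. The properties of $L$ give

$$\kappa\ge r_{i,n}\ge\log(1+\kappa)\ge\kappa/(1+\kappa).$$

Thus $0\le\kappa-r_{i,n}\le\kappa\,r_{i,n}$. It follows that $0\le e_n\le1$ and

$$e_nu_n\le\sum_i\eta_i\,\kappa_i^{(n)}(Y^{(n)})\,r_{i,n}. \tag{12}$$

The matrices $A_i(X^{(n)})$ increase with $n$, so $\kappa_i^{(n)}(Y)$ and $u_n$ are nonincreasing. Divide the indices $n<T$ into phases, where a phase starting at $s$ lasts as long as $u_n>u_s/2$. By (11), $m/(2T)\le u_n\le mR$, so there are at most $\log_2(4TR)$ phases.

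Fix a phase. Write $A_i=A_i(X^{(s)})$ and $v_i=1/|A_i|$. For $l\ge i$, all eigenvalues of $A_i^{-1}A_l$ are at least one, so each is at most their product $v_i/v_l$. Hence $A_l^{-1}\succeq(v_l/v_i)A_i^{-1}$. Concavity of $L$ then gives $\kappa_l^{(s)}(Y)\ge(v_l/v_i)\kappa_i^{(s)}(Y)$ for every $Y\in\mathcal Z$. Multiply by $\eta_l$, sum over $l\ge i$, and add the last bound in (11), using $v_K\le v_i$:

$$\kappa_i^{(s)}(Y)\,\Omega_i\le2v_iu_s,\qquad\text{where }\ \Omega_i=\frac{v_K}{2R}+\sum_{l\ge i}\eta_lv_l.$$

Put $\zeta_i=\eta_iv_i/\Omega_i=1-\Omega_{i+1}/\Omega_i$. By (12), $e_n\le4\sum_i\zeta_ir_{i,n}$ throughout the phase. Since $v_l\le R^mv_K$,

$$\sum_i\zeta_i\le\log\frac{\Omega_1}{\Omega_{K+1}}\le\log(1+2R^{m+1})\le3m\ell.$$

For each $i$, (3) gives $\sum_{n<T}r_{i,n}\le m\log(TR)$. A phase thus contributes at most $12m^2\ell\log(TR)$ to $\sum e_n$. Multiplying by the number of phases proves the lemma. ∎

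## Appendix 2

### Proof of Lemma 2

We first record facts that are also used in Appendix 3. Put $\Lambda_{K+1}=I/(tR)$, so that $\Lambda_i-\Lambda_{i+1}=\eta_iA_i(X^0)^{-1}$ for $1\le i\le K$. Then

$$\omega_i=\operatorname{Tr}(I-\Lambda_i^{-1}\Lambda_{i+1})\le\log|\Lambda_i|-\log|\Lambda_{i+1}|.$$

Also $\Lambda_1\preceq(1+R)\Lambda_{K+1}$, and the trace of a positive semidefinite matrix bounds its norm. Therefore

$$\sum_i\omega_i\le m\ell,\qquad \eta_iA_i(X^0)^{-1}\preceq\omega_i\Lambda_i\preceq\omega_i\Lambda_j\quad(0\le j\le i). \tag{13}$$

By (6), $t/R\le b\le t$. Every point at which the stage evaluates $\varphi$ or $\Psi$ has the form $X=X^0+b'Y$, with $0\le b'\le b$ and $Y\in\mathcal Z$. At such points $A_i(X^0)\preceq A_i(X)\preceq(1+R)A_i(X^0)$. The function $\varphi$ is concave, with $\varphi(X^0)=m$ and $\nabla\varphi(X^0)=\Pi(X^0)$. Hence

$$m\le\varphi(X)\le m+bF=2m,\qquad 0\le\Psi(X)-\Psi(X^0)\le(m\ell)^2=M\vartheta. \tag{14}$$

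Finally, for $Y'\in\mathcal Z$ and $\beta\geq 0$, the inequality $\ell>1/2$ gives

$$\Psi(X+\beta Y')-\Psi(X)\le m\ell\cdot\frac{m\beta R}t\le\frac{\vartheta\beta}{2\beta_0}. \tag{15}$$

**The length of a bisection.** For tuples, let $\|\cdot\|_1$ be the sum of the trace norms and $\|\cdot\|_\infty$ the largest operator norm. We have $G=(\varphi/m)\Pi$. By (3) and (14), $\|G(\beta)\|_\infty\le2/t$ and $\|G'(\beta)\|_\infty\le4R/t^2$. Since $\bar\beta\le t$, the map $\beta\mapsto\beta G(\beta)$ is $6R/t$-Lipschitz.

For $Y,Y'\in\mathcal Z$, define

$$W_j^\pm=\sqrt{2F}\,\Lambda_j^{-1/2}\big(U_j(Y')^{1/2}\pm U_j(Y)^{1/2}\big).$$

Then

$$Y_j'-Y_j=\tfrac12\big(W_j^+W_j^{-\dagger}+W_j^-W_j^{+\dagger}\big),\qquad W_j^+W_j^{+\dagger}\preceq2(Y_j+Y_j'). \tag{16}$$

Here $W_j^{\pm\dagger}$ means $(W_j^\pm)^\dagger$. We have $\sum_j\|W_j^+\|_F^2\le4mR$ and $\sum_j\|W_j^-\|_F^2\le2FtR\,d^2\le2mR^2d^2$, where $d=d(Y,Y')$. The Cauchy-Schwarz inequality gives $\|Y-Y'\|_1^2\le8m^2R^3d^2$.

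Now take $Y=Y(\beta)$ and $Y'=Y(\beta')$. Adding the two instances of (9) gives

$$2\gamma d^2\le(6R/t)\,|\beta-\beta'|\,\|Y-Y'\|_1.$$

Hence $\|Y-Y'\|_1\le24m^2R^4|\beta-\beta'|/(\gamma t)$. Also $\|\nabla\Psi\|_\infty\le m\ell/t$, $\|Y\|_1\le mR$, $1/\gamma=O(M^2)$ and $1/\vartheta=O(M)$. So $\psi/\vartheta$ has Lipschitz constant at most $(2MmR)^{O(1)}/t$.

A bisection starts from $\psi(0)=0$ and $\psi(\bar\beta)>\vartheta$. Until it stops, it keeps one endpoint with $\psi<\vartheta/2$ and one with $\psi>\vartheta$. It therefore stops after $O(\log(2MmR))$ halvings.

**The number of steps.** By (14), at most $2M$ steps use bisection. At most $M$ steps have $\beta_k=b/M$, and one step is final. Every other step has $\beta_k=2\beta_{k-1}$.

By (15), a bisection returns $\beta_k\ge\beta_0$. Moreover, $4\beta_0\le b/M\le4R\beta_0$. All nonfinal steps thus lie in $[\beta_0,4R\beta_0]$, and at most $\log_2(4R)$ doublings occur in a row. The total is $O(M\ell)$. ∎

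## Appendix 3

### Proof of Lemma 3

Fix a step $k$. Write $X=X^{k-1}$, $\beta=\beta_k$, $Y=Y^{k-1}$, $Y'=Y^k$ and $d=d(Y,Y')$. The gradient $G^k$ is taken at $Q=X+\beta Y$. We first show that

$$\Gamma:=\varphi(Q)+\beta\langle G^k,Y'-Y\rangle-\varphi(X^k)\le\gamma d^2. \tag{17}$$

For $0\le s\le1$, let $A_{i,s}=A_i\big(X+\beta(1-s)Y+\beta sY'\big)$. By (14), $-\nabla^2\varphi\preceq(\varphi/m)(-\nabla^2f)\preceq2(-\nabla^2f)$ on this segment. Taylor's formula gives

$$\Gamma\le2\beta^2\int_0^1\sum_i\eta_i\big\|A_{i,s}^{-1/2}A_i(Y'-Y)A_{i,s}^{-1/2}\big\|_F^2\,ds.$$

By (16) and the Cauchy-Schwarz inequality, the $i$th summand is at most

$$\Big(\sum_{j=0}^i\|A_{i,s}^{-1/2}W_j^+\|_F^2\Big)\Big(\sum_{j=0}^i\eta_i\|A_{i,s}^{-1/2}W_j^-\|_F^2\Big)\le2\operatorname{Tr}\big(A_{i,s}^{-1}A_i(Y+Y')\big)\cdot2F\omega_id^2.$$

The bound on the second factor uses $A_{i,s}\succeq A_i(X^0)$ and (13).

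Since $A_{i,s}\succeq A_i(X+\beta sY')$,

$$\int_0^1\beta\operatorname{Tr}\big(A_{i,s}^{-1}A_i(Y')\big)\,ds\le\log|A_i(X+\beta Y')|-\log|A_i(X)|.$$

The same holds with $Y$ in place of $Y'$. Hence

$$\Gamma\le8\beta Fd^2\Big[\big(\Psi(X^k)-\Psi(X)\big)+\big(\Psi(Q)-\Psi(X)\big)\Big].$$

The first difference is at most $\vartheta$ by the choice of $\beta_k$. The second is at most $2\vartheta$. For $k=1$ this follows from (15). For $k\ge2$, the points $X^{k-2},X,Q$ lie in this order on a line, so it follows from concavity of $\Psi$, the bound for step $k-1$, and $\beta_k\le2\beta_{k-1}$. As $\beta F\le m/M$, we obtain $\Gamma\le24m\vartheta d^2/M$, which is (17).

Concavity gives $\varphi(Q)-\varphi(X)\ge\beta\langle G^k,Y\rangle$. Together with (17), this yields

$$\varphi(X^k)-\varphi(X^{k-1})\ge\beta_k\langle G^k,Y^k\rangle-\gamma d^2.$$

Let $E_k=\langle\Theta^k,Y^k\rangle-\gamma\mathcal E(Y^k)$. By (9) for $\Theta^{k-1}$, the right side above is at least $E_k-E_{k-1}$. Also $E_0\le\gamma D=m\delta$, and $E_k\ge\langle\Theta^k,Z\rangle$ for every $Z\in\mathcal Z$. Summing over the stage gives

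$$\varphi(X^+)-m\ \ge\ \sum_k\beta_k\langle G^k,Z\rangle-m\delta\qquad(Z\in\mathcal Z). \tag{18}$$

Recall that $\varphi=m\phi/\phi(X^0)$ and $\sum_k\beta_k=b$. For $Z=Z^*$, (4) gives $\langle G^k,Z^*\rangle\ge m/\phi(X^0)$. Then (18) is the first inequality of the lemma.

For the second inequality, note that $A_i(Q)\preceq3A_i(X^{k-1})\preceq3A_i(X^+)$ at every step. For $k\ge2$ this follows from $\beta_k\le2\beta_{k-1}$, and for $k=1$ from $\beta_1R\le t$. Let $Z$ attain $F(X^+)$. Since $\varphi(Q)\ge m$, we have $\langle G^k,Z\rangle\ge F(X^+)/3$. With $b=m/F$, (18) gives

$$\frac{\phi(X^+)}{\phi(X^0)}\ge1+\frac{F(X^+)}{3F}-\delta.$$

If $F(X^+)\ge F/2$, this ratio is at least $1+\frac16-\frac1{24}=\frac98$, and the claim follows because $F(X^+)\le F$. Otherwise $F$ has at least halved while $\phi$ has not decreased, and the claim follows again. ∎
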